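# Near-Optimal Expected Regret for Subgoal Design via Adaptive Replication

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian exploratory subgoal design (BESD) selects a subgoal design, an episode length and a number of replications by maximizing the one-step gain in score per unit cost. Its existing guarantee requires infinitely many evaluations and leaves a discretization error. We prove a finite-budget guarantee for the same acquisition rule. Suppose that the prior is periodic Matérn-5/2, the discretization is fine enough, and the available replication counts include all affordable powers of two. After $B$ interactions, the expected regret against the best continuous design is then at most $B^{-3/5}$ times a power of $\log B$, in every dimension. No policy improves the exponent. More generally, we obtain the optimal exponent $1-1/\nu$ for smoothness $2<\nu\le(5+\sqrt{17})/2$, and an exponent above $2/3$ for all larger $\nu$.

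## 1 Introduction

This paper concerns the number of environment interactions needed to find good subgoals for a reinforcement learning (RL) agent. Wang, Poloczek and Jiang (2019) cast this task as a Bayesian optimization (BO) problem with three features: (1) the designs form a continuum; (2) a design is scored by noisy training runs, whose length and number can be chosen; and (3) every interaction is paid for. Their algorithm, BESD, maximizes the knowledge gradient per unit cost over a finite set of designs with fill distance $d$.

Their main theorem says that, for each $p<1$, the limiting regret of BESD is at most $K_p\,d$ with probability $p$. It gives no information at any finite budget. It also does not distinguish BESD from a policy that simply cycles through the finite set. We ask whether the myopic rule spends a finite budget about as well as the Bayes-optimal policy does.

**Main Contributions.** We answer this question for periodic priors of Matérn type.

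1. We bound the *expected* regret of BESD at every budget $B$, with no residual discretization error (Theorem 2). For the smoothness $\nu=5/2$ used by Wang et al., the bound is $B^{-3/5}$ up to logarithms. To our knowledge, no polynomial bound on expected regret has been published for a knowledge-gradient rule with noisy observations on a continuous domain.

2. We show that the exponent is optimal among all policies for $2<\nu\le(5+\sqrt{17})/2\approx4.56$ (Theorem 3). This range contains $\nu=5/2$, $7/2$ and $9/2$.

3. We prove that when no single decision has a large gain per unit cost, the value of *perfect* information is small (Theorem 1). The proof uses the freedom to choose the number of replications, together with a posterior variance inequality that holds for arbitrary sampling locations (Lemma 1).

Section 2 reviews earlier results, and Section 3 sets up the problem. Section 4 describes the algorithm and states the guarantees. The longer proofs are in the appendices.

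## 2 Related Work

The knowledge gradient for correlated beliefs is due to Frazier et al. (2009). Poloczek et al. (2017) divide it by the cost and prove the asymptotic guarantee on which Wang et al. (2019) build. Bect et al. (2019) prove consistency on compact domains, using the fact that the value of perfect information is a supermartingale, and leave rates for future work. We use the same supermartingale. The finite-time analyses of Wang and Powell (2018) and Li and Gao (2022) treat finitely many alternatives, under a submodularity assumption and with independent beliefs, respectively.

One observation may be almost worthless even though many are valuable. Frazier and Powell (2010) study this effect and propose KG(*), which maximizes the average gain over the number of replications. With a rich set of replication counts, BESD is a multi-fidelity version of KG(*). The idea that this choice repairs myopia is theirs. Our contribution is to prove a rate for it.

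For other BO methods, information-gain arguments give simple regret $\tilde O(N^{-\nu/(2\nu+m)})$ after $N$ evaluations in dimension $m$ (Srinivas et al., 2010; Russo and Van Roy, 2014; Vakili et al., 2021). Scarlett (2018), for $m=1$, and Iwazaki (2025), for $2\nu+m\le\nu^2$, exploit quadratic growth at the maximizer to obtain cumulative regret $\tilde O(\sqrt N)$. This corresponds to simple regret $\tilde O(N^{-1/2})$. Takeno and Iwazaki (2026) give a related analysis of Thompson sampling. As Iwazaki (2025) notes, the sample-path constants in this approach depend on the confidence level in an unknown way, which prevents a bound in expectation. Lemmas 3 and 4 below supply the quantitative control that we need. The exponent $1-1/\nu$ is the one found by Polyak and Tsybakov (1990) for smooth, strongly convex objectives.

Our proofs adapt several classical devices: commutator estimates of Caccioppoli type, the Kac–Rice method (Azaïs and Wschebor, 2009), and the restart argument behind Khas'minskii's lemma. Lemma 2 is in the spirit of the count of near-optimal points of Brownian motion by Grill et al. (2018).

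## 3 Problem Formulation

### 3.1 Subgoal Designs

A design is a point $\theta$ of the torus $\Theta=(\mathbb R/2\pi\mathbb Z)^m$, and $|\theta-\theta'|$ denotes geodesic distance. Let $\mathcal T$ and $\mathcal Q$ be finite sets of positive integers, containing the episode lengths and the replication counts. The expected score of an agent trained for $\tau$ steps with design $\theta$ is $f(\theta,\tau)$. The RL problem enters the analysis only through $f$. With $\tau_{\max}=\max\mathcal T$, put
$$F=f(\cdot,\tau_{\max}),\qquad F^*=\max_\Theta F.$$

### 3.2 Sequential Evaluation under a Budget

The decision $(\theta,\tau,q)$ costs $q\tau$ interactions. It returns $f(\theta,\tau)$ plus independent centered Gaussian noise of variance $\lambda(\theta,\tau)/q$, where $\lambda$ is known, continuous and positive. A policy makes decisions adaptively at total cost at most $B$ and then recommends a design $\hat\theta$. Its regret is $F^*-F(\hat\theta)$. We write $\mathbb E_n$ and $\mathbb P_n$ for conditioning on the first $n$ evaluations.

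## 4 The BESD Algorithm and Its Regret

### 4.1 The Model

The prior on $f$ is a centered Gaussian process with product kernel $k_\theta(\theta,\theta')\,k_\tau(\tau,\tau')$. Here $k_\tau$ is any positive semidefinite kernel on $\mathcal T$, normalized by $k_\tau(\tau_{\max},\tau_{\max})=1$, and
$$k_\theta(\theta,\theta')=\sum_{\omega\in\mathbb Z^m}\frac{e^{\mathrm i\omega\cdot(\theta-\theta')}}{a(\omega)}.$$
Fix $\nu>2$, and let $\alpha=\nu+m/2$ and $\langle\omega\rangle=1+|\omega|$. We assume that $a$ is even and that, for every coordinate vector $e_j$,
$$C^{-1}\langle\omega\rangle^{2\alpha}\le a(\omega)\le C\langle\omega\rangle^{2\alpha},\qquad |a(\omega+e_j)-a(\omega)|\le C\langle\omega\rangle^{2\alpha-1}.\tag{1}$$
The periodized Matérn kernel with length scales $\ell_j$ has $a(\omega)\propto(2\nu+\sum_j\ell_j^2\omega_j^2)^\alpha$, so it satisfies (1). Since $\nu>2$, the kernel is four times differentiable, as Wang et al. (2019) assume, and $F$ has $C^2$ paths.

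### 4.2 Finite-Budget Guarantees

Let $\Theta'\subseteq\Theta$ be closed, with fill distance $d=\max_{\theta\in\Theta}\min_{\theta'\in\Theta'}|\theta-\theta'|$. It may be finite or equal to $\Theta$. Let $\mu_n=\mathbb E_nF$ and $\mu_n^*=\max_{\Theta'}\mu_n$. The gain in score of a decision is
$$\mathrm{GiS}^n(\theta,\tau,q)=\mathbb E_n\big[\mu_{n+1}^*\mid(\theta,\tau,q)\text{ is evaluated next}\big]-\mu_n^*.$$
BESD selects a decision that attains
$$\pi_n=\max_{(\theta,\tau,q)\in\Theta'\times\mathcal T\times\mathcal Q}\frac{\mathrm{GiS}^n(\theta,\tau,q)}{q\tau},\tag{2}$$
with ties broken measurably. Let $c_{n+1}$ be the cost of this decision. The algorithm stops at the first $N$ for which $c_1+\dots+c_{N+1}>B$, and it recommends $\theta_N^*\in\arg\max_{\Theta'}\mu_N$. Since $c_{n+1}$ is known at time $n$, $N$ is a stopping time, and $N\le B$. In the analysis we let rule (2) continue past $N$.

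**Assumption 1.** The fill distance satisfies $d\le B^{-1+1/(2\nu)}$, and $\mathcal Q$ contains all of $1,2,4,\dots$ up to $B/\tau_{\max}$.

We use this assumption in Proposition 1 and in Theorems 1 and 2. Set
$$\gamma=\min\Big\{1-\frac1\nu,\ \frac{2\nu}{3\nu-2}\Big\},\qquad \kappa_0=B^{-2+1/\nu},\qquad L=\log B.$$
Then $d^2\le\kappa_0$, and $\gamma=1-1/\nu$ exactly when $\nu\le(5+\sqrt{17})/2$.

Positive constants $c,C$ depend only on $m$, the prior, $\lambda$ and $\mathcal T$. We write $X\lesssim Y$ for $X\le CL^CY$. An event is *negligible* if its probability is $O(B^{-k})$ for every $k$. In the proofs of the upper bounds, we may and do take $B$ larger than a constant.

The posterior expected regret, or value of perfect information, is $V_n=\mathbb E_nF^*-\mu_n^*\ge0$. It is a supermartingale, because
$$V_n-\mathbb E_nV_{n+1}=\pi_nc_{n+1}\ge0.\tag{3}$$
Our first statement says that the gain per unit cost becomes small before the budget runs out. It is proved in Appendix B.

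**Proposition 1.** *Outside a negligible event, some $n\le N$ satisfies $\pi_n\le\max\{\kappa_0,\,L^3V_n/B\}$.*

The next result converts a small one-step gain into a small regret. It is proved in Appendix A.

**Theorem 1.** *For every bounded stopping time $S$ and every $\kappa\in[\kappa_0,1]$,*
$$\mathbb E\big[V_S^{1+\gamma}\,\mathbf 1\{\pi_S\le\kappa\}\big]\lesssim\kappa^\gamma.$$

Together they give our main result.

**Theorem 2.** *For every $B\ge\max\{3,\tau_{\max}\}$, the recommendation of BESD satisfies*
$$\mathbb E\Big[\max_{\theta\in\Theta}f(\theta,\tau_{\max})-f(\theta_N^*,\tau_{\max})\Big]\le C(\log B)^C\,B^{-\gamma}.$$
*Consequently, for each $p\in[0,1)$, the regret is at most $C(1-p)^{-1}(\log B)^CB^{-\gamma}$ with probability at least $p$.*

**Proof.** Let $S$ be the first time described in Proposition 1, or $N$ if there is none. By optional stopping, the expected regret is $\mathbb EV_N\le\mathbb EV_S$. Since $V_S\le2\,\mathbb E_S\|F\|_\infty$, Fernique's theorem and Jensen's inequality give $\mathbb E\exp(cV_S^2)\le C$. Thus $\{V_S>L\}$ is negligible, and negligible events contribute $O(1/B)$ to $\mathbb EV_S$.

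Cover $(B^{-\gamma},L]$ by $O(L)$ intervals $(x,2x]$ with $B^{-\gamma}\le x\le L$. For each of them put $\kappa=2L^3x/B$, which lies in $[\kappa_0,1]$. On the event of Proposition 1, $V_S\in(x,2x]$ implies $\pi_S\le\kappa$. By Theorem 1, the interval contributes at most
$$x^{-\gamma}\,\mathbb E\big[V_S^{1+\gamma}\mathbf 1\{\pi_S\le\kappa\}\big]\lesssim x^{-\gamma}(x/B)^\gamma=B^{-\gamma}.$$
Summing over the intervals proves the first claim. The second follows from Markov's inequality. ∎

A standard bump-function argument, given in Appendix C, provides the matching lower bound.

**Theorem 3.** *Every policy of total cost at most $B\ge1$, with arbitrary designs and replication counts, has regret at least $cB^{-(1-1/\nu)}$ with probability at least $1/2$.*

For $2<\nu\le(5+\sqrt{17})/2$, the expected regret of BESD is therefore within a power of $\log B$ of that of the Bayes-optimal policy.

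## 5 Conclusion

With a geometric set of replication counts, maximizing the one-step gain per unit cost is nearly optimal over the whole budget. For Matérn-5/2 smoothness, the expected regret has exponent $3/5$ in every dimension, although the constant and the logarithmic power may depend on the dimension.

Our hypotheses are stronger than those of the asymptotic theorem of Wang et al. (2019). We require (1), we let $\Theta'$ and $\mathcal Q$ grow with the budget, and we use the absence of a boundary. The proof does not cover a box with a nonperiodic kernel. For $\nu>(5+\sqrt{17})/2$, our upper and lower exponents differ.

## A Proof of Theorem 1

The argument has three parts.

- If single replications have small gains, then both $\nabla F$ and $F$ are accurately known at the maximizer of the posterior mean (Lemmas 1 and 5).
- A replicated evaluation of any rival then nearly reveals whether the rival is better. If such evaluations also have small gains, large errors are unlikely (Lemmas 2, 6 and 7).
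- The remaining errors require a nearly stationary, nearly optimal point of $F$, and we bound their probability under the prior (Lemmas 3 and 4).

Throughout, $Z$ is standard normal and $\bar\Phi(x)=\mathbb P(Z>x)$. The normal hazard rate at $x$ is at most $1+x^+$. Hence, for each fixed $A>0$,
$$\bar\Phi(x)\le C_A\,\bar\Phi(x+A/L)+\bar\Phi(L)\qquad\text{for all }x\in\mathbb R.\tag{4}$$

### A.1 A Posterior Variance Inequality

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k_\theta$, with $\|u\|_{\mathcal H}^2=\sum_\omega a(\omega)|\hat u(\omega)|^2$. By (1) and Cauchy–Schwarz, $\|u\|_{C^2}\le C\|u\|_{\mathcal H}$.

Factor $k_\tau(\tau,\tau')=\phi(\tau)\cdot\phi(\tau')$, where the vectors $\phi(\tau)$ span $\mathbb R^J$ and $\phi(\tau_{\max})=e_1$. Then $f(\theta,\tau)=\phi(\tau)\cdot\mathbf f(\theta)$, where $\mathbf f$ has $J$ independent components with kernel $k_\theta$ and first component $F$.

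After decisions $(\theta^i,\tau^i,q^i)_{i\le n}$, the posterior covariance of $\mathbf f$ is the reproducing kernel of $\mathcal H^J$ under the norm
$$\|u\|_n^2=\|u\|_{\mathcal H^J}^2+\sum_{i\le n}\frac{q^i}{\lambda(\theta^i,\tau^i)}\,|\phi(\tau^i)\cdot u(\theta^i)|^2.\tag{5}$$
This is the usual addition of prior and data precisions, and it also holds for adaptive decisions. Thus a bounded linear functional $\Lambda$ has representer $\mathrm{Cov}_n(\Lambda\mathbf f,\mathbf f(\cdot))$, whose norm is the posterior standard deviation $\mathrm{sd}_n(\Lambda\mathbf f)$.

**Lemma 1.** *Fix any history, $x\in\Theta$, a coordinate $i$, and $h>0$. If $G=\mathrm{Cov}_n(\partial_iF(x),\mathbf f(\cdot))$ satisfies $\|G\|_\infty\le h^{2\nu-1}$, then*
$$\mathrm{sd}_n(\partial_iF(x))\le Ch^{\nu-1}\qquad\text{and}\qquad\mathrm{sd}_n(F(x))\le Ch^\nu.$$

**Proof.** Posterior variances are bounded by prior variances, so we may assume $h\le1$. We also take $x=0$ and $i=1$. Write $\|u\|_{(t)}^2=\sum_\omega\langle\omega\rangle^{2t}|\hat u(\omega)|^2$, so that $\|u\|_{(\alpha)}\le C\|u\|_n$.

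Take a smooth Littlewood–Paley partition $1=\sum_{l\ge0}\chi_l$. Each $\chi_l$ is supported where $\langle\omega\rangle\asymp2^l$ and satisfies $|\nabla\chi_l|\le C2^{-l}$, and the associated multipliers are uniformly bounded on $L^\infty$. Let $G^l$ have Fourier coefficients $\chi_l\hat G$. Then $\|G^l\|_\infty\le Ch^{2\nu-1}$.

*Step 1: the derivative.* Put $v=\|G\|_n^2=\partial_1G_1(0)$, where $G_1$ is the first component of $G$. Apply Bernstein's inequality to the blocks with $2^l\le1/h$, and Cauchy–Schwarz to the remaining frequencies. This gives
$$v\le Ch^{2\nu-2}+C\|G\|_{(\alpha)}\Big(\sum_{\langle\omega\rangle\ge c/h}\langle\omega\rangle^{2-2\alpha}\Big)^{1/2}\le Ch^{2\nu-2}+Ch^{\nu-1}\sqrt v.$$
Hence $\sqrt v\le Ch^{\nu-1}$.

*Step 2: a commutator.* Complexify the space and let $\psi_j(\theta)=e^{\mathrm i\theta_j}-1$. In the following difference, the data terms of (5) cancel:
$$\langle\psi_ju,w\rangle_n-\langle u,\bar\psi_jw\rangle_n=\sum_\omega\big(a(\omega+e_j)-a(\omega)\big)\,\hat u(\omega)\cdot\overline{\hat w(\omega+e_j)}.$$
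By (1), its modulus is at most $C\|u\|_{(\alpha-1)}\|w\|_n$. We use this twice with $u=G$, writing $Y=\|G\|_{(\alpha-1)}<\infty$.

First take $w=\psi_jG$. Since $|\psi_j|^2$ vanishes to second order at $0$, we have $\langle G,|\psi_j|^2G\rangle_n=0$. Therefore
$$\|\psi_jG\|_n\le CY.\tag{6}$$

Next take $j=1$ and $w=\mathrm{Cov}_n(F(0),\mathbf f(\cdot))$, and let $\sigma=\|w\|_n=\mathrm{sd}_n(F(0))$. Then $\langle\psi_1G,w\rangle_n=\psi_1(0)G_1(0)=0$, while $|\langle G,\bar\psi_1w\rangle_n|=|\partial_1(\bar\psi_1w_1)(0)|=\sigma^2$. Therefore
$$\sigma\le CY.\tag{7}$$

*Step 3: bounding $Y$.* Let $A\ge1$, and split $\Theta$ at the radius $A2^{-l}$. Since $\sum_j|\psi_j(\theta)|^2\ge c|\theta|^2$,
$$\|G^l\|_{L^2}^2\le C(A2^{-l})^mh^{4\nu-2}+CA^{-2}4^l\sum_j\|\psi_jG^l\|_{L^2}^2.\tag{8}$$
Multiplication by $\psi_j$ takes a first difference of the Fourier coefficients. The product rule for differences, the bound on $\nabla\chi_l$, and (6) give
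$$\sum_l4^{l\alpha}\|\psi_jG^l\|_{L^2}^2\le C\big(\|\psi_jG\|_{(\alpha)}^2+Y^2\big)\le CY^2.$$
Now $Y^2\le C\sum_l4^{l(\alpha-1)}\|G^l\|_{L^2}^2$. The terms with $2^l>1/h$ sum to at most $Ch^2v\le Ch^{2\nu}$. Applying (8) to the other terms yields
$$Y^2\le Ch^{2\nu}+CA^mh^{4\nu-2}\sum_{2^l\le1/h}2^{l(2\nu-2)}+CA^{-2}Y^2\le CA^mh^{2\nu}+CA^{-2}Y^2.$$
Choose the constant $A$ so that the last term is at most $Y^2/2$. Then $Y\le Ch^\nu$, and (7) finishes the proof. ∎

### A.2 Properties of the Prior

**Lemma 2.** *Outside a negligible event, for every $r\ge1/B$, the set $\{F\ge F^*-r\}$ can be covered by $\lesssim1$ balls of radius $r^{1/\nu}$.*

**Proof.** It suffices to treat each of the $O(L)$ dyadic values of $r$ with $Lr\le c$. For larger $r$ we can cover all of $\Theta$.

Partition $\Theta$ into cubes of side $\rho$, with an even number along each axis, and divide the cubes into $2^m$ classes by parity. Fix a class. Choose rescaled smooth bumps $b_j$ with disjoint supports, such that $b_j=1$ on the $j$th cube of the class. Interpolation between $L^2$ and an integer Sobolev norm gives
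$$\Big\|\sum_jz_jb_j\Big\|_{\mathcal H}^2\le C\rho^{-2\nu}\sum_jz_j^2.$$
By duality, $k_\theta-c_0^2\rho^{2\nu}\sum_jb_j\otimes b_j$ is positive semidefinite for some constant $c_0>0$. We may therefore realize $F$ as $F_0+c_0\rho^\nu\sum_j\zeta_jb_j$, with independent standard normals $\zeta_j$ that are independent of $F_0$. Choose $\rho\asymp(Lr)^{1/\nu}$ with $c_0\rho^\nu\ge Lr$.

Let $M_j$ be the maximum of $F/(c_0\rho^\nu)$ on the $j$th cube. Given $F_0$, the $M_j$ are independent normals of variance one. If the class has at most $L^2$ cubes, keep them all. Otherwise choose $u$ such that $\sum_j\mathbb P(M_j>u\mid F_0)=L^2$. Then $\max_jM_j>u$ except with probability at most $e^{-L^2}$.

The number of cubes is polynomial in $B$, so (4) gives $\sum_j\mathbb P(M_j>u-1/L\mid F_0)\le CL^2$. By Chernoff's bound, only $O(L^2)$ of the $M_j$ exceed $u-1/L$, outside a negligible event. When $\max_jM_j>u$, every cube of the class that meets $\{F\ge F^*-r\}$ is among these. Finally, each cube is covered by $\lesssim1$ balls of radius $r^{1/\nu}$. ∎

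Let $\Psi(y)=\sum_j(1-\cos y_j)$, so that $\Psi(y)\ge2|y|^2/\pi^2$. Define the growth constant
$$\eta(x,F)=\inf_{y\ne x}\frac{F(x)-F(y)}{\Psi(y-x)}.$$

**Lemma 3.** *For $u,w>0$, the probability that some global maximizer $x$ of $F$ has $\eta(x,F)\le u$ and $|\det\nabla^2F(x)|\le w$ is at most $Cuw$.*

**Proof.** Cover $\Theta$ by finitely many small open balls $U$. For each ball, choose a smooth map $\varphi:\Theta\to\mathbb R^m$ whose Jacobian is the identity on $U$. Its components are linearly independent elements of $\mathcal H$. Hence $F=F_0+\zeta\cdot\varphi$, where $\zeta$ is independent of $F_0$ and has a bounded density $p_\zeta$.

A point $x\in U$ is stationary exactly when $\zeta=-\nabla F_0(x)$. In that case $F$ equals
$$F^x:=F_0-\nabla F_0(x)\cdot\varphi=F-\nabla F(x)\cdot\varphi.$$
Let $I(x,F)$ be the indicator that $0\le\eta(x,F)\le u$ and $|\det\nabla^2F(x)|\le w$. Condition on $F_0$ and apply the area formula to the $C^1$ map $-\nabla F_0$. Since $\nabla^2F^x=\nabla^2F_0$ on $U$, we obtain
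$$\begin{aligned}\mathbb E\sum_{x\in U:\,\nabla F(x)=0}I(x,F)&=\int_U\mathbb E\big[\,|\det\nabla^2F^x(x)|\;p_\zeta(-\nabla F_0(x))\,I(x,F^x)\big]\,dx\\&\le Cw\int_U\mathbb P\big(0\le\eta(x,F^x)\le u\big)\,dx.\end{aligned}$$

For fixed $x$, decompose $F=F_1-\zeta'\Psi(\cdot-x)$, where $\zeta'\sim\mathcal N(0,\|\Psi\|_{\mathcal H}^{-2})$ is independent of $F_1$. Because $\Psi(0)=0$ and $\nabla\Psi(0)=0$,
$$\eta(x,F^x)=\eta\big(x,F_1-\nabla F_1(x)\cdot\varphi\big)+\zeta'.$$
The last probability is therefore at most $Cu$. ∎

**Lemma 4.** *Let $\beta=\min\{\nu,4\}$. For $\varepsilon>0$ and $r\ge1/B$,*
$$\mathbb P\big(\exists x:\ |\nabla F(x)|\le\varepsilon,\ r\le F^*-F(x)\le2r\big)\lesssim\frac{\varepsilon^4}{r^2}+r^{2-4/\beta}.$$

**Proof.** Split the Fourier series of $F$ into dyadic blocks. Derivatives of order $i\le4$ of the $l$th block have standard deviation $O(2^{l(i-\nu)})$. By Bernstein's inequality, their suprema are at most twice their maxima on a grid of $O(2^{lm})$ points. Outside a negligible event, they are therefore bounded by $C(L+l)2^{l(i-\nu)}$ for all $l$.

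We work on this event and on $\{\|F\|_{C^2}\le L\}$. For each $\ell\in[1/B,\pi\sqrt m]$, splitting at a frequency of order $1/\ell$ gives $F=F_{\rm lo}+F_{\rm hi}$ with
$$\|\nabla^4F_{\rm lo}\|_\infty\lesssim\ell^{\beta-4},\qquad\|\nabla^iF_{\rm hi}\|_\infty\lesssim\ell^{\beta-i}\quad(i=0,1,2).\tag{9}$$

Suppose that $x$ is as in the statement. Write $x=x^*+\ell z$, where $x^*$ is a maximizer, $|z|=1$, and $\ell=|x-x^*|\ge\sqrt{2r/L}\ge1/B$. Let $W(t)=F^*-F(x^*+tz)$. The two expressions
$$\ell W'(\ell)-W(\ell)-\tfrac14W(2\ell)+\tfrac54W(0)+\tfrac12\ell W'(0),$$
$$8W(\ell)-W(2\ell)-7W(0)-6\ell W'(0)-2\ell^2W''(0)$$
vanish when $W$ is a cubic polynomial. By (9), both are $\lesssim\ell^\beta$ in absolute value. Since $W(0)=W'(0)=0$ and $W(2\ell)\ge0$, we get
$$r\lesssim\varepsilon\ell+\ell^\beta,\qquad W''(0)\lesssim r/\ell^2+\ell^{\beta-2}.$$

The first inequality implies $\ell\gtrsim\ell_0:=\min\{r/\varepsilon,\,r^{1/\beta}\}$. The second bounds the smallest eigenvalue of $-\nabla^2F(x^*)$, and all its eigenvalues lie in $[0,L]$. Hence $|\det\nabla^2F(x^*)|\lesssim r/\ell^2+\ell^{\beta-2}$. Also $\eta(x^*,F)\le Cr/\ell^2$.

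By Lemma 3, each dyadic range of $\ell$ has probability
$$\lesssim r^2\ell^{-4}+r\ell^{\beta-4}\lesssim r^2\ell_0^{-4}=\max\{\varepsilon^4/r^2,\ r^{2-4/\beta}\},$$
where we used $\beta\le4$ and $\ell_0^\beta\le r$. There are $O(L)$ such ranges. ∎

### A.3 Consequences of a Small Gain per Unit Cost

Fix $S$ and $\kappa$ as in Theorem 1, and put $h=\kappa^{1/(4\nu-2)}$. Then $B^{-1/2}\le h^\nu\le1$ and $d^2\le\kappa\le h^\nu$. Let $\hat x$ be a measurably chosen maximizer of $\mu_S$ over all of $\Theta$. Define
$$R=F^*-F(\hat x),\qquad D(y)=F(y)-F(\hat x),\qquad\Delta(y)=\mu_S(\hat x)-\mu_S(y),\qquad s(y)=\mathrm{sd}_S(D(y)).$$
Under the posterior, $X(y):=D(y)+\Delta(y)$ is a centered Gaussian process with standard deviation $s(y)$.

In this subsection we fix a history in the event
$$\mathcal G=\{\pi_S\le\kappa,\ \|\mu_S\|_{C^2}\le L\}.$$
The decision $(\theta,\tau,q)$ changes $\mu_S$ into $\mu_S+\tilde\sigma Z$, where
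$$\tilde\sigma(y)=\frac{\mathrm{Cov}_S(F(y),f(\theta,\tau))}{\sqrt{\mathrm{Var}_Sf(\theta,\tau)+\lambda(\theta,\tau)/q}}.$$
By (5), $\|\tilde\sigma\|_{\mathcal H}\le1$.

Any $g\in C^2(\Theta)$ satisfies $\max_\Theta g-\max_{\Theta'}g\le d^2\|\nabla^2g\|_\infty/2$. Apply this to $\mu_S+\tilde\sigma Z$, and then keep only the two candidates $y$ and $\hat x$. For all $y\in\Theta$ and $(\theta,\tau,q)\in\Theta'\times\mathcal T\times\mathcal Q$, we obtain
$$\mathbb E_Z\big(|\tilde\sigma(y)-\tilde\sigma(\hat x)|\,Z-\Delta(y)\big)^+\le\mathrm{GiS}^S(\theta,\tau,q)+CLd^2\lesssim\kappa q.\tag{10}$$

**Lemma 5.** *There is a constant $C_0\ge0$ such that, on $\mathcal G$,*
$$\max_i\mathrm{sd}_S(\partial_iF(\hat x))\le L^{C_0}h^{\nu-1},\qquad\mathrm{sd}_S(F(\hat x))\le t_0:=L^{C_0}h^\nu.$$

**Proof.** In (10), take $q=1$ and $y=\hat x+t\nabla\tilde\sigma(\hat x)$ with $t>0$. Use $\nabla\mu_S(\hat x)=0$ and $\mathbb E(bZ-\Delta)^+\ge b/\sqrt{2\pi}-\Delta$. They show that the left side of (10) is at least $(t/\sqrt{2\pi}-CLt^2)\,|\nabla\tilde\sigma(\hat x)|^2$. The choice $t=c/L$ gives $|\nabla\tilde\sigma(\hat x)|^2\lesssim\kappa$.

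The denominator of $\tilde\sigma$ is bounded above. Hence $G=\mathrm{Cov}_S(\partial_iF(\hat x),\mathbf f(\cdot))$ satisfies $|\phi(\tau)\cdot G(\theta)|\lesssim\sqrt\kappa$ on $\Theta'\times\mathcal T$. The vectors $\phi(\tau)$ span $\mathbb R^J$, the function $G$ is $C$-Lipschitz, and $d\le\sqrt\kappa$. It follows that $\|G\|_\infty\lesssim\sqrt\kappa=h^{2\nu-1}$. Now apply Lemma 1, with $h$ multiplied by a power of $L$. ∎

The next lemma is the only place where large replication counts are used.

**Lemma 6.** *On $\mathcal G$, every $y\in\Theta'$ with $s(y)\ge L^3t_0$ satisfies*
$$\mathbb P_S\big(D(y)\ge-s(y)/L\big)\lesssim\kappa/s(y)^3.$$

**Proof.** Write $s=s(y)\le C$ and $\Delta=\Delta(y)$. The probability equals $\bar\Phi(\Delta/s-1/L)$, so the claim is immediate if $\Delta/s>L$. Assume that $\Delta/s\le L$.

Let $q$ be the smallest of $1,2,4,\dots$ that is at least $L^2\max\lambda/s^2$. Then $q\le CL^2/s^2\le CB/L^4$, so $q\in\mathcal Q$ by Assumption 1. For the decision $(y,\tau_{\max},q)$, put $b=\tilde\sigma(y)-\tilde\sigma(\hat x)$. Since $F(y)=D(y)+F(\hat x)$, Lemma 5 and Cauchy–Schwarz give
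$$s\ge b\ge\frac{s^2-st_0}{\sqrt{(s+t_0)^2+s^2/L^2}}\ge s\,(1-C/L^2).$$
By (10),
$$\frac sL\,\bar\Phi\Big(\frac{\Delta+s/L}{b}\Big)\le\mathbb E_Z(bZ-\Delta)^+\lesssim\frac\kappa{s^2}.$$
The argument of $\bar\Phi$ here is at most $\Delta/s+C/L$. The claim now follows from (4). ∎

Let $\mathcal E$ be the event on which the conclusion of Lemma 2 holds, both $\|F\|_{C^2}$ and $\|\mu_S\|_{C^2}$ are at most $L$, and
$$|\partial_iF(\hat x)|\le L\,\mathrm{sd}_S(\partial_iF(\hat x))\quad\text{for all }i,\tag{11}$$
$$|X(y)-X(y')|\le L\,\mathrm{sd}_S(X(y)-X(y'))+B^{-10}\quad\text{for all }y,y'\in\Theta.\tag{12}$$
The complement of $\mathcal E$ is negligible. The norm bounds follow from Fernique's theorem and Jensen's inequality. Inequality (11) is a Gaussian tail bound, since $\nabla\mu_S(\hat x)=0$. For (12), take a union bound over pairs in a grid of spacing $B^{-12}$. Then use that $X$ is $2L$-Lipschitz and that $\mathrm{sd}_S(X(y)-X(y'))\le C|y-y'|$.

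**Lemma 7.** *Let $t_1=8L^4t_0$. On $\mathcal G$,*
$$\mathbb E_S\big[R\,\mathbf 1_{\mathcal E}\mathbf 1\{R>t_1\}\big]\lesssim h^{2\nu-2}.$$

**Proof.** Let $y^*$ maximize $F$ over $\Theta'$. On $\mathcal E\cap\{R>t_1\}$,
$$4L\ge X(y^*)\ge D(y^*)\ge R-Ld^2\ge R/2.$$
For dyadic $r\in[t_1/4,4L]$, let $A_r$ be the part of this event on which $r\le X(y^*)<2r$. On $A_r$ we have $R\le4r$. It suffices to prove
$$\mathbb P_S(A_r)\lesssim\kappa/r^3,\tag{13}$$
because the sum of $\kappa/r^2$ over these $r$ is at most $C\kappa/h^{2\nu}=Ch^{2\nu-2}$.

Consider the set
$$\mathcal Y=\{y\in\Theta':\ \Delta(y)\le2r,\ s(y)\ge r/(2L)\},$$
which is determined by the history. Lemma 6 applies to each of its points. On $A_r$ it contains $y^*$, by (12) with $y'=\hat x$. If some $y\in\mathcal Y$ has $s(y)>r$, then Lemma 6 gives $\bar\Phi(2)\lesssim\kappa/r^3$, and (13) holds trivially. We may thus assume that $s\le r$ on $\mathcal Y$ and that $\mathbb P_S(A_r)>0$.

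On $A_r$, inequality (12) gives $F(y)\ge F^*-CLr$ for all $y\in\mathcal Y$. By Lemma 2 and subdivision, $\mathcal Y$ is covered by $\lesssim1$ balls of radius $\rho=(r/L^5)^{1/\nu}$. This is a property of the fixed set $\mathcal Y$, so we may fix such a cover without reference to the realization of $F$.

On each ball, approximate $F$ by a Taylor polynomial of the sum of its Fourier modes with $|\omega|\le1/\rho$. Use the degree $k-1$, where $k>\nu$ is a fixed integer. At any point of the ball, the error has prior variance at most
$$C\sum_{|\omega|>1/\rho}\frac1{a(\omega)}+C\sum_{|\omega|\le1/\rho}\frac{(\rho|\omega|)^{2k}}{a(\omega)}\le C\rho^{2\nu},$$
and its posterior variance is no larger.

Thus, in the posterior $L^2$ space, the variables $X(y)$ for $y$ in one ball lie within $Cr/L^5$ of a subspace of bounded dimension. For $y\in\mathcal Y$ they also have norm at most $r$. By the volume bound for covering a Euclidean ball, $\mathcal Y$ can be partitioned into $\lesssim1$ pieces, within each of which $\mathrm{sd}_S(X(y)-X(y'))\le r/L^4$.

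From each piece, select a point $y'$ whose value $\Delta(y')$ is within $r/L^3$ of the infimum over that piece. On $A_r$, inequality (12) shows that the point selected from the piece containing $y^*$ satisfies
$$D(y')\ge D(y^*)-3r/L^3\ge-s(y')/L.$$
Lemma 6 and a union bound over the selected points prove (13). ∎

### A.4 Completing the Proof

On $\mathcal G\cap\mathcal E$, Lemma 5 and (11) give $|\nabla F(\hat x)|\le\varepsilon:=\sqrt m\,L^{C_0+1}h^{\nu-1}$. Note that $\varepsilon^2\ge1/B$. Apply Lemma 4 to the dyadic ranges of $R$ between $\varepsilon^2$ and $t_1$. Since $\gamma<1$,
$$\mathbb E\big[R^{1+\gamma}\mathbf 1_{\mathcal G\cap\mathcal E}\mathbf 1\{R\le t_1\}\big]\lesssim h^{(2\nu-2)(1+\gamma)}+h^{\nu(3+\gamma-4/\beta)}.\tag{14}$$
Both terms on the right are at most $\kappa^\gamma=h^{(4\nu-2)\gamma}$:

- For the first term, this is equivalent to $\gamma\le1-1/\nu$.
- If $\nu\le4$, the second exponent exceeds the first by $(1-\gamma)(\nu-2)>0$.
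- If $\nu>4$, the second exponent is $\nu(2+\gamma)$, and the claim is equivalent to $\gamma\le2\nu/(3\nu-2)$.

On $\mathcal G$ we have $V_S\le\mathbb E_SR+Ld^2$, and $d^2\le h^{2\nu-2}$. Lemma 7 therefore gives
$$V_S\lesssim h^{2\nu-2}+\mathbb E_S\big[R\,\mathbf 1_{\mathcal E}\mathbf 1\{R\le t_1\}\big]+\mathbb E_S\big[R\,\mathbf 1_{\mathcal E^c}\big].$$
Raise this to the power $1+\gamma$, apply Jensen's inequality, and integrate over $\mathcal G$. The first two terms contribute $\lesssim\kappa^\gamma$, by (14) and the comparisons above. The third contributes $O(B^{-10})$ by Cauchy–Schwarz, because $R\le2\|F\|_\infty$ and $\mathcal E^c$ is negligible. The event $\{\pi_S\le\kappa\}\setminus\mathcal G$ is also negligible, and it contributes $O(B^{-10})$ in the same way. Since $\kappa^\gamma\ge B^{-2}$, Theorem 1 follows. ∎

## B Proof of Proposition 1

For $x>0$, define
$$A(x)=\sum_{n\ge0}\pi_nc_{n+1}\,\mathbf 1\{V_n\le x\}.$$
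The $n$th summand is known at time $n$, and by (3) it is at most $x$. From any stopping time onward, the conditional expectation of the remaining sum is at most $x$. To see this, wait until the first time at which $V_n\le x$, and then sum (3).

By Markov's inequality, the remaining sum exceeds $2x$ with conditional probability at most $1/2$. When it first does so, it is at most $3x$. Restarting at the following step and iterating gives
$$\mathbb P\big(A(x)>3xk\big)\le2^{-k},\qquad k=1,2,\dots\tag{15}$$

Suppose that the conclusion of the proposition fails. Then $\pi_n>\kappa_0$ and $V_n<B\pi_n/L^3$ for every $n\le N$. Also $\pi_n\le C$, because $\|\tilde\sigma\|_\infty\le C$ for every decision. The values $\pi_0,\dots,\pi_N$ therefore lie in $O(L)$ fixed dyadic intervals $(\kappa/2,\kappa]$.

Since $\sum_{n\le N}c_{n+1}>B$, the steps belonging to one of these intervals have total cost at least $cB/L$. For that interval, put $x=B\kappa/L^3$. Each of its steps has $V_n\le x$, so
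$$A(x)\ge c\kappa B/L=cL^2x.$$
By (15) and a union bound over the intervals, this has probability at most $CL\,2^{-cL^2}$, which is negligible. ∎

## C Proof of Theorem 3

Condition on the final history, including any randomization used by the policy, and let $\hat\theta$ be the recommendation. Put $h=B^{-1/(2\nu)}$. Take a smooth function $b$ supported in the unit ball with $\partial_1b(0)=1$, and set $u(\theta)=b((\theta-\hat\theta)/h)\,e_1$.

The policy uses at most $B$ replications in total, so (5) gives $\|u\|_n^2\le Ch^{-2\nu}+CB\le CB$. By Cauchy–Schwarz,
$$v:=\mathrm{Var}_n(\partial_1F(\hat\theta))\ge\frac{(\partial_1u_1(\hat\theta))^2}{\|u\|_n^2}\ge cB^{-(1-1/\nu)}.$$
Whatever its mean, a normal variable of variance $v$ has absolute value at least $\sqrt v/2$ with probability greater than $0.6$.

Choose a constant $M$ with $\mathbb P(\|\nabla^2F\|_\infty>M)\le0.1$. When $\|\nabla^2F\|_\infty\le M$, evaluating $F$ at $\hat\theta+\nabla F(\hat\theta)/M$ shows that $F^*-F(\hat\theta)\ge|\nabla F(\hat\theta)|^2/(2M)$. Both events hold with probability at least $1/2$, and on their intersection the regret is at least $v/(8M)\ge cB^{-(1-1/\nu)}$. ∎
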